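# Sharp Speed Limits for Direct Coupling Coherent Quantum Observers with an Arbitrary Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how quickly a closed quantum observer, linear or not, can estimate a bounded, constant and undisturbed plant variable by time averaging when the initial state is arbitrary. If the observer output has bandwidth $\Omega$, averaging for less than $2\pi/\Omega$ is no better in the worst case than a constant guess, whereas Petersen's one mode observer is exact at time $2\pi/\Omega$. For outputs of bounded range, we find the least time at which an exact estimate is possible. For a Hamiltonian of bounded spectral width and an output confined to the range of the plant variable, we find the least worst case error at every averaging time. A qubit example illustrates the results.

## I. Introduction

A coherent quantum observer is a quantum system which is connected to a quantum plant so that its variables estimate those of the plant; e.g., see [2]. In [1], Petersen introduced observers in which the connection is a coupling Hamiltonian and the augmented system is closed. The estimated plant variables $z_p$ stay constant, and the time average of the observer output $z_o$ converges to them.

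This construction has been extended to qubit plants [3], observer networks [4] and reduced order observers [5]. In the paper [6], a moving average is used, and its error is made small by increasing the observer frequency. The paper [7] optimizes a discounted mean square cost over linear observers. In all of these papers, the observer consists of harmonic oscillators.

The observer of [1] has a property which the usual model of a measuring device lacks: it needs no ready state, since its own initial variables are averaged away. In this paper, we ask how fast *any* closed observer with this property can be. The question differs from those treated by quantum speed limits such as [8], [9], and by equilibration models of measurement such as [10], because one Hamiltonian must work for every initial state. To our knowledge, it has not been considered before.

Suppose that $z_p$ has range $[-1,1]$ and is not disturbed by the observer. Let $\epsilon(T)$ be the worst case error of the time average over $[0,T]$. The constant guess $z_o=0$ has error one. We prove the following results.

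1. If the output has bandwidth $\Omega$, then $\epsilon(T)\ge1$ for $T<2\pi/\Omega$. The one mode observer of [1] has $\epsilon(2\pi/\Omega)=0$, and so it is time optimal among all observers of its bandwidth.
2. If also $\|z_o\|\le M$ with $1<M<\infty$, the least time at which zero error is possible is
$$\frac{2\pi}{\Omega}\left\lceil\frac{M+1}{M-1}\right\rceil .$$
Thus any bound on the output, however large, at least doubles the time. We also solve this problem for several commuting plant variables.
3. If the Hamiltonian has spectral width at most $\Omega$ and $\|z_o\|\le1$, the least error for $T\ge2\pi/\Omega$ is $2/\Lambda(\Omega T/2\pi)$. Here $\Lambda$ is an explicit function with $\Lambda(n)=n+1$ at the positive integers. A single observer attains the resulting asymptotic rate $4\pi/(\Omega T)$.

We also construct a convergent observer with bounded output and bounded Hamiltonian whose coupling is linear in $z_p$, as it is in [1].

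The function $\Lambda$ is known in another setting. It is the least integral of a band-limited majorant of an interval, studied by Beurling and Selberg (see [12]), by Logan and Donoho [13], and by Littmann [14]. The nodes and weights used below are those of Littmann's quadrature formula. We prove the operator form which we need; its infinite time counterpart goes back to Putnam and Kato [15]. Our observers use the splitting of a Hilbert space into copies of itself, as in the Cuntz algebras [16].

## II. Time Averages in Closed Quantum Systems

In a closed system with Hamiltonian $\mathcal H$, an operator evolves as $X(t)=e^{i\mathcal Ht}Xe^{-i\mathcal Ht}$. We write $\langle X\rangle_\psi=\langle\psi,X\psi\rangle$ and
$$\mathcal A_T(X)=\frac1T\int_0^TX(t)\,dt,\qquad L=\frac{\Omega T}{2\pi},\qquad \operatorname{sinc}x=\frac{\sin\pi x}{\pi x}.$$
All Hilbert spaces are separable, and $\mathbb N=\{0,1,\dots\}$. In the derivations of this section, time is scaled so that $T=1$.

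### A. Band-limited signals

Let $\mathcal B_\Omega$ be the set of bounded continuous real functions whose Fourier transform is supported on the angular frequencies $[-\Omega,\Omega]$. For $g\in\mathcal B_\Omega$, let $\bar g(t)$ be its mean over $[t-T/2,t+T/2]$. We use two standard facts.

First, if the transforms $\hat\mu(x)=\int e^{2\pi ixt}d\mu(t)$ of two finite measures agree on $[-L,L]$, then the measures give the same integral to every $g\in\mathcal B_\Omega$. This holds for integrable $g$ by Fourier inversion. The general case follows by using $g((1-\eta)t)\operatorname{sinc}^2(\eta Lt)$ and letting $\eta\downarrow0$.

Second, let $f$ be convex and piecewise smooth on $[0,P]$, with $f(P-x)=f(x)$ and nonnegative mean. Then its Fourier coefficients of period $P$ are nonnegative and sum to $f(0)$. Indeed, for $a=2\pi k/P\ne0$,
$$\int_0^Pf(x)\cos ax\,dx=a^{-2}\int_0^P(1-\cos ax)\,df'(x)\ge0 .$$

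Now let $L<1$. The function $1/\operatorname{sinc}x=\Gamma(1+x)\Gamma(1-x)$ is even and log-convex on $[-L,L]$. By the second fact, it agrees there with the transform of a measure of total variation $1/\operatorname{sinc}L$. By the first fact, convolving $\bar g$ with this measure recovers $g$.

Next, the functions
$$\frac{\pi x(1-x)}{\sin\pi x}=\Gamma(1+x)\Gamma(2-x)\ \text{ on }[0,1],\qquad 2|x-1|-1\ \text{ on }[0,2]$$
both satisfy the hypotheses of the second fact and equal one at $x=0$. Their periodic extensions are therefore the transforms of probability measures $\nu$ and $\rho$. On $[-1,1]$,
$$\hat\nu(x)\operatorname{sinc}x=1-|x|=\tfrac12+\tfrac12\hat\rho(x).$$
Hence, for $L\le1$, we have $\int\bar g\,d\nu=\frac12g(0)+\frac12\int g\,d\rho$.

Finally, if $\bar g$ is constant, differentiation shows that $g$ has period $T$. It is then a trigonometric polynomial of degree at most $n=\lfloor L\rfloor$, and its mean equals its average over $n+1$ equally spaced points. We collect these conclusions as follows.

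**Lemma 1.** *Let $g\in\mathcal B_\Omega$.*

*(a) If $L<1$, then $\sup|g|\le\sup|\bar g|/\operatorname{sinc}L$.*

*(b) If $L\le1$, then $\inf\bar g\le\frac12\big(g(0)+\sup g\big)$.*

*(c) If $\bar g\equiv c$ and $n=\lfloor L\rfloor$, then $\sum_{j=0}^ng\big(jT/(n+1)\big)=(n+1)c$.*

Part (a) is a classical inequality of Bernstein type; see [11, Ch. 11]. Part (c) is the usual quadrature rule for trigonometric polynomials.

### B. Positive operators

We now determine how much time averaging can reduce the norm of a positive operator. Let $N=\lceil L\rceil$ and define
$$\theta=\frac2L\tan\frac{\pi(N-L)}2\ge0,\qquad \varphi(x)=x+\frac1\pi\arctan\theta x .$$
The function $\varphi$ is odd and increasing, and $\varphi(L/2)=N/2$. Hence the equations $\varphi(x_j)=j-N/2$ define symmetric nodes $-L/2=x_0<\dots<x_N=L/2$. Put
$$d_j=1+\frac{\theta}{\pi(1+\theta^2x_j^2)},\qquad \Lambda=\Lambda(L)=\sum_{j=0}^N\frac1{d_j}. \tag{1}$$
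Note that $\Lambda\le\lceil L\rceil+1$, with equality when $L$ is an integer.

Write $\beta(x)=\pi x+\pi N/2$, $a_j=\arctan\theta x_j$, and
$$B(x)=\sin\beta(x)+\theta x\cos\beta(x)=\sqrt{1+\theta^2x^2}\,\sin\pi\big(\varphi(x)+N/2\big).$$
Since $\beta(x_j)=\pi j-a_j$, the addition formula gives
$$\operatorname{sinc}(x-x_j)=\frac{(-1)^j\cos a_j}{\pi}\left(\frac{B(x)}{x-x_j}-\theta\cos\beta(x)\right). \tag{2}$$
Evaluating (2) at the other nodes shows that the matrix $G_{jk}=\operatorname{sinc}(x_j-x_k)$ satisfies
$$G=D-vv^T,\qquad D=\operatorname{diag}(d_j),\qquad v_j=(-1)^j\sqrt{\theta/\pi}\,\cos a_j. \tag{3}$$

The real zeros of $B$ are simple, and those in $[-L/2,L/2]$ are the nodes. There are no nonreal zeros. Indeed, $2iB(x)=(1+i\theta x)e^{i\beta(x)}-(1-i\theta x)e^{-i\beta(x)}$, and the two terms have different moduli off the real axis.

It follows that $R(x)=B(x)/\prod_{j=0}^N(x-x_j)$ is an even entire function of exponential type, with zeros $\pm y_k$ where $y_k>L/2$. By Hadamard's theorem, $R(x)^{-2}=f(x^2)$, where
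$$f(s)=R(0)^{-2}\prod_k(1-s/y_k^2)^{-2}.$$
All derivatives of $f$, and hence all its divided differences, are nonnegative on $[0,L^2/4]$.

Let $q$ be the Hermite interpolant of $f$, of degree at most $N-1$, at the points $x_1^2,\dots,x_N^2$ counted with repetition. Apart from $L^2/4$ and possibly $0$, each of these points occurs twice. Thus $\prod_{j=1}^N(s-x_j^2)\le0$ on $[0,L^2/4]$, and the interpolation error formula gives $q\ge f$ there. Newton's form of $q$ shows that $q\ge0$ for $s\ge L^2/4$.

Consequently, $q(x^2)=|p(x)|^2$ on $\mathbb R$ for a complex polynomial $p$ of degree at most $N-1$. The function $F=Rp$ then satisfies
$$|F|\ge1\ \text{ on }[-L/2,L/2],\qquad |F(x_j)|=1\ \text{ for all }j. \tag{4}$$

By partial fractions, $F(x)=B(x)\sum_jr_j/(x-x_j)$, and the degree bound gives $\sum_jr_j=0$. Therefore (2) implies
$$F(x)=\sum_j\gamma_j\operatorname{sinc}(x-x_j),\qquad \gamma_j=\frac{(-1)^j\pi r_j}{\cos a_j},\qquad v^T\gamma=0 .$$
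By (3), $F(x_j)=d_j\gamma_j$. Also, $F(x)=\int_{-1/2}^{1/2}w(t)e^{2\pi ixt}dt$ with $w(t)=\sum_j\gamma_je^{-2\pi ix_jt}$, and
$$\int_{-1/2}^{1/2}|w|^2dt=\gamma^*G\gamma=\sum_jd_j|\gamma_j|^2=\Lambda .$$

Now suppose that the spectrum of $\mathcal H$ lies in an interval of length $\Omega$. After subtracting a constant, $\mathcal H/2\pi$ has spectrum in $[-L/2,L/2]$. For a vector $\phi$ and a unit vector $\xi$, the Cauchy–Schwarz inequality gives
$$|\langle\xi,F(\mathcal H/2\pi)\phi\rangle|^2\le\Lambda\int_{-1/2}^{1/2}|\langle\xi,e^{i\mathcal Ht}\phi\rangle|^2dt\le\Lambda\|\mathcal A_T(\phi\phi^*)\| .$$
Hence $\|\phi\|^2\le\Lambda\|\mathcal A_T(\phi\phi^*)\|$ by (4). Given a bounded $Y\ge0$ and a unit vector $\psi$, take $\phi=Y^{1/2}\psi$. Then $\phi\phi^*\le Y$, and so $\langle Y\rangle_\psi\le\Lambda\|\mathcal A_T(Y)\|$.

For the converse, take $\mathcal H=2\pi\operatorname{diag}(x_j)$ and the unit vector with entries $\phi_j=(\Lambda d_j)^{-1/2}$. By (3),
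$$\mathcal A_T(\phi\phi^*)\ \text{ is unitarily equivalent to }\ \Lambda^{-1}D^{-1/2}GD^{-1/2}\le\Lambda^{-1}I .$$
This proves the next lemma.

**Lemma 2.** *If the spectrum of $\mathcal H$ lies in an interval of length $\Omega$, then $\|\mathcal A_T(Y)\|\ge\|Y\|/\Lambda(L)$ for every bounded $Y\ge0$. Equality holds for some such $\mathcal H$ on $\mathbb C^{\lceil L\rceil+1}$ and some rank one projection $Y$.*

## III. Direct Coupling Coherent Quantum Observers

We consider a plant with Hilbert space $\mathfrak H_p$ and zero Hamiltonian. The quantity to be estimated is a vector $z_p$ of $m$ commuting bounded self-adjoint operators. The convex hull $S\subset\mathbb R^m$ of their joint spectrum is assumed to have nonempty interior. When $m=1$, we normalize so that $S=[-1,1]$.

The quadratures estimated in [1] fit this description once their values are known to lie in a compact set. The corresponding spectral subspace is invariant, and we restrict to it.

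**Definition 1.** An *observer* consists of a Hilbert space $\mathfrak H_o$, a vector $z_o$ of $m$ self-adjoint operators on $\mathfrak H_o$, and a time independent Hamiltonian $\mathcal H$ on $\mathfrak H_p\otimes\mathfrak H_o$ such that $z_p(t)=z_p$ for all $t$. Its *worst case error* is
$$\epsilon(T)=\sup_\psi\left|\frac1T\int_0^T\langle z_o(t)-z_p\rangle_\psi\,dt\right| .$$
Here $\psi$ ranges over the unit vectors of a dense subspace $\mathcal D$ which lies in the domain of $z_o$ and is invariant under all $e^{i\mathcal Ht}$. The expectations are assumed continuous in $t$. For bounded $z_o$, we take $\mathcal D$ to be the whole space.

**Definition 2.** The observer has *bandwidth* $\Omega$ if each component of $t\mapsto\langle z_o(t)\rangle_\psi$ lies in $\mathcal B_\Omega$ for all $\psi\in\mathcal D$. It has *energy width* $\Omega$ if $z_o$ is bounded and the spectrum of $\mathcal H$ lies in an interval of length $\Omega$.

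Energy width $\Omega$ implies bandwidth $\Omega$, since the expectations are then bounded on $\mathbb R$ and entire of exponential type at most $\Omega$. For a bounded scalar output, $\epsilon(T)=\|\mathcal A_T(z_o)-z_p\|$. In that case, $\epsilon(T)\to0$ is the convergence condition of [1, Definition 1], taken in operator norm.

Our constructions have the form $\mathcal H=H(z_p)$, where $H(c)$, $c\in S$, is a bounded, weakly Borel family of Hamiltonians on $\mathfrak H_o$. That is, in a spectral representation of $z_p$, the operator $\mathcal H$ acts as $H(c)$ where $z_p=c$. Error bounds may then be checked for each $c$ separately.

**Remark 1.** The one mode observer of [1], with its frequency scaled to $\Omega$, is
$$\mathcal H=\tfrac\Omega4(q_o^2+p_o^2)-\tfrac\Omega2z_pq_o,\qquad z_o=q_o,\qquad [q_o,p_o]=2i. \tag{5}$$
On the common domain of $q_o$ and $p_o$,
$$z_o(t)=z_p+(q_o-z_p)\cos\Omega t+p_o\sin\Omega t .$$
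Thus it has bandwidth $\Omega$. Its worst case error is zero at each multiple of $2\pi/\Omega$, and is infinite at other times.

**Remark 2.** An observer with $\mathcal H=H(z_p)$, $m=1$ and $\dim\mathfrak H_o<\infty$ has $\epsilon(T)\ge1$ for every $T$. Indeed, time averaging preserves the normalized trace of $z_o$, so this one number must be within $\epsilon(T)$ of both $1$ and $-1$. The observers below are therefore infinite dimensional.

## IV. The Minimum Averaging Time

### A. General outputs

Let $m=1$, and consider an observer of bandwidth $\Omega$ with $\epsilon=\epsilon(T)<\infty$. For a unit vector $\psi\in\mathcal D$, put $g(t)=\langle z_o(t)\rangle_\psi$. Every time translate of $\psi$ is a possible initial state, and $z_p$ is conserved. Hence
$$|\bar g(t)-\langle z_p\rangle_\psi|\le\epsilon\qquad\text{for all }t\in\mathbb R. \tag{6}$$

Suppose first that $L<1$. By (6) and Lemma 1(a), the quadratic form of $z_o$ is bounded on $\mathcal D$. Since $\mathcal D$ is dense and $z_o$ is closed, $z_o$ is bounded. The bandwidth condition and (6) then extend to all states by uniform limits. Let $[a,b]$ be the convex hull of the spectrum of $z_o$. Lemma 1(b) gives
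$$\langle z_p\rangle_\psi-\delta\le\tfrac12\big(\langle z_o\rangle_\psi+b\big) \tag{7}$$
with $\delta=\epsilon$.

Suppose instead that $L<2$ and that $z_o$ is assumed bounded. The function
$$k(t)=\tfrac12\big(g(t-T/4)+g(t+T/4)\big)-\langle z_p\rangle_\psi$$
has moving average $\bar g-\langle z_p\rangle_\psi$ over windows of length $T/2$. Lemma 1(a) for this window gives $|k|\le\epsilon/\operatorname{sinc}(L/2)$. Setting $t=T/4$, we again obtain (7), now with $\delta=\epsilon/\operatorname{sinc}(L/2)$.

In either case, choose product states with $\langle z_p\rangle_\psi\to1$ and $\langle z_o\rangle_\psi\to a$. Then (7) yields $1-\delta\le(a+b)/2$. The same argument for $-z_p$ and $-z_o$ yields $1-\delta\le-(a+b)/2$. Therefore $\delta\ge1$.

Finally, if $\epsilon=0$ and $L<2$, then (6) makes $g$ a trigonometric polynomial of period $T$, degree at most one and mean $\langle z_p\rangle_\psi$. Together with Remark 1, these arguments prove our first theorem.

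**Theorem 1.** *Let $m=1$ and consider observers of bandwidth $\Omega$.*

*(i) If $T<2\pi/\Omega$, then $\epsilon(T)\ge1$. The observer (5) has $\epsilon(2\pi/\Omega)=0$.*

*(ii) If $T<4\pi/\Omega$ and $z_o$ is bounded, then $\epsilon(T)\ge\operatorname{sinc}(\Omega T/4\pi)>0$, whatever the value of $\|z_o\|$.*

*(iii) If $T<4\pi/\Omega$ and $\epsilon(T)=0$, then $z_o$ is unbounded and, for every state in $\mathcal D$,*
$$\frac{d^2}{dt^2}\langle z_o(t)\rangle_\psi=-\left(\frac{2\pi}T\right)^2\langle z_o(t)-z_p\rangle_\psi .$$

Thus the expected output of every sufficiently fast exact observer obeys the same oscillator equation as that of the one mode observer in [1].

### B. Bounded outputs

We now allow any $m$. The output is *confined* to a compact convex set $K\subset\mathbb R^m$ if $\langle z_o\rangle_\psi\in K$ for all states. We write $h_K(u)=\max_{x\in K}u^Tx$.

Suppose that such an observer has bandwidth $\Omega$ and $\epsilon(T)=0$. Let $n=\lfloor L\rfloor$, and let $K'\subset K$ be the closed convex hull of the expectations of $z_o$. Applying (6) and Lemma 1(c) to each component gives
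$$(n+1)\langle z_p\rangle_\psi-\langle z_o\rangle_\psi\in nK' .$$
The two expectations can be varied independently using product states. Hence, for every $u$,
$$(n+1)h_S(u)\le nh_{K'}(u)-h_{K'}(-u). \tag{8}$$

Adding (8) for $u$ and $-u$ shows that $n\ge2$, because $S$ has positive width. Adding $n$ times (8) for $u$ to (8) for $-u$ gives
$$(n-1)h_{K'}(u)\ge nh_S(u)+h_S(-u).$$
In terms of Minkowski sums, this says that
$$K\supset K_n:=\frac{nS-S}{n-1}=S+\frac{S-S}{n-1}. \tag{9}$$

To prove the converse, we give a construction which will be used again in Section V. Let $C\subset\mathbb R^m$ be compact and convex with nonempty interior. Put $\mathfrak H_o=L^2(C\times\mathbb N)$, and let $z_o$ be multiplication by $x\in C$. Suppose that a point $c$ and an integer $n\ge1$ are such that
$$\tau(x)=c-(x-c)/n$$
maps $C$ into itself. Define a bijection $\kappa:C\times\mathbb N\times\{0,\dots,n\}\to C\times\mathbb N$ by
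$$\kappa(x,k,j)=\begin{cases}(x,k),&j=0,\ x\notin\tau(C),\\ (x,(n+1)k),&j=0,\ x\in\tau(C),\\ (\tau(x),(n+1)k+j),&j\ge1.\end{cases}$$

Composition with $\kappa$, multiplied by $n^{-m/2}$ when $j\ge1$, is a unitary operator $U:\mathfrak H_o\to\mathfrak H_o\otimes\mathbb C^{n+1}$. Let $\Pi$ project onto the coordinate $j=0$. Since $x+n\tau(x)=(n+1)c$,
$$Uz_oU^*=c+\big(z_o-\tau(z_o)\big)\otimes\Big(\Pi-\frac I{n+1}\Big). \tag{10}$$

Let $E_n$ be the Hermitian matrix with eigenvalues $0,\dots,n$ whose eigenvectors form the discrete Fourier basis. Under the Hamiltonian $\omega E_n$, averaging over one period removes the off-diagonal entries in this basis. Hence every rank one coordinate projection has average $I/(n+1)$ over $[0,2\pi/\omega]$. Moreover, for every $t>0$,
$$\left\|\int_0^t\Big(\Pi(s)-\frac I{n+1}\Big)ds\right\|\le\frac{2\pi}{\omega(n+1)}. \tag{11}$$
To see this, discard the complete periods. What remains is a difference of two positive operators, each bounded by the right side of (11).

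We define
$$H(c)=U^*(I\otimes\omega E_n)U. \tag{12}$$
Note that $\mathfrak H_o$ and $z_o$ do not depend on $c$. The map $\kappa$ is jointly Borel in $c$ and its other arguments, and so $H(c)$ is weakly Borel.

Now take $n=\lfloor L\rfloor\ge2$, $C=K_n$ and $\omega=2\pi/T$. If $x=(ns_1-s_2)/(n-1)$ with $s_1,s_2\in S$, and $c\in S$, then
$$\tau(x)=\frac{ns_3-s_1}{n-1},\qquad s_3=\frac{(n^2-1)c+s_2}{n^2}\in S .$$
Thus $\tau(K_n)\subset K_n$ for all $c\in S$. The Hamiltonian $H(z_p)$ has spectrum in $[0,\Omega]$, and (10) gives $\mathcal A_T(z_o)=z_p$. By (11), the error also tends to zero for long averaging times. We have arrived at the following characterization.

**Theorem 2.** *Let $K\subset\mathbb R^m$ be compact and convex, and let $n=\lfloor\Omega T/2\pi\rfloor$. There is an observer of bandwidth $\Omega$, with output confined to $K$ and $\epsilon(T)=0$, if and only if*
$$n\ge2\qquad\text{and}\qquad S+\frac{S-S}{n-1}\subset K .$$
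*In this case, it can be chosen to have commuting outputs, energy width $\Omega$, and $\epsilon(t)\to0$ as $t\to\infty$.*

*In particular, for $m=1$ and $\|z_o\|\le M$, zero error is impossible when $M\le1$. When $M>1$, it is possible exactly for*
$$T\ge\frac{2\pi}\Omega\left\lceil\frac{M+1}{M-1}\right\rceil .$$

## V. The Minimum Worst Case Error

We next consider the error when an exact estimate may not be available. Let $m=1$, and consider observers of energy width $\Omega$ with $\|z_o\|\le M$. For $L<1$, Theorem 1 shows that $z_o=0$ is optimal, so we assume $L\ge1$. Put $n=\lfloor L\rfloor$. Applying Lemma 2 to $\Pi$ and $(2\pi/T)E_n$, and using (1), we have
$$2\le n+1\le\Lambda\le n+2. \tag{13}$$

Let $[a,b]$ be the convex hull of the spectrum of $z_o$, and fix $\eta>0$. The spectral subspace $\{z_p\ge1-\eta\}$, tensored with $\mathfrak H_o$, is nonzero and reduces both $\mathcal H$ and $z_o$. On this subspace, $Y=b-z_o$ is positive, has norm $b-a$, and satisfies
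$$\mathcal A_T(Y)\le b-1+\eta+\epsilon(T).$$
We apply Lemma 2, let $\eta\downarrow0$, and repeat the argument with the signs reversed. This gives
$$\frac{b-a}\Lambda\le b-1+\epsilon(T),\qquad \frac{b-a}\Lambda\le-a-1+\epsilon(T).$$
Adding these inequalities and using $b-a\le2M$ and $\Lambda\ge2$, we obtain
$$\epsilon(T)\ge1-r,\qquad r:=M(1-2/\Lambda). \tag{14}$$

We now show that (14) is attained when $M\le1$. Take $\mathfrak H_o=\ell^2$ and $z_o=M(2P-I)$, where $P$ is a projection of infinite rank and corank. For any finite dimensional projection $P_0\ne0,I$, the operator $P_0\otimes I_{\ell^2}$ is unitarily equivalent to $P$. We may therefore define $H(c)$ by giving such a $P_0$ together with a finite dimensional Hamiltonian.

- For $c\ge r$, use the extremal pair in Lemma 2 with $P_0=I-Y$. Then $r\le\mathcal A_T(z_o)\le M\le1$, so the error is at most $1-r$.
- For the remaining $c\le-r$, use $P_0=Y$. The same bound follows.
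- For $|c|<r$, use $(2\pi/T)E_n$ and a coordinate projection $P_0$ of rank $k\in\{1,\dots,n\}$. Then $\mathcal A_T(z_o)=M(2k/(n+1)-1)I$. By (13), $r\le Mn/(n+1)$. Hence $k$ can be chosen so that the error is at most $M/(n+1)\le2M/\Lambda\le1-r$.

These choices give a piecewise constant family $H(c)$. Adding constants places all its spectra in $[0,\Omega]$.

If $L=n$ is an integer, the bound $\max\{0,1-r\}$ is attained for every $M$. For $n=1$, take $z_o=0$. For $n\ge2$, take the observer constructed for Theorem 2 and multiply its output by $\min\{1,M(n-1)/(n+1)\}$.

These observers depend on $T$. We now construct one observer, with $M=1$, which works for all $T$. Take $C=[-1,1]$ in Section IV-B. For $|c|<1$, let $n$ be the least positive integer with $|c|\le(n-1)/(n+1)$. Then $\tau(C)\subset C$, and we use (12) with $\omega=\Omega/n$. By (10) and (11),
$$\left\|\int_0^T(z_o(t)-c)\,dt\right\|\le\frac{4\pi}\Omega\qquad\text{for all }T. \tag{15}$$

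For $c=1$, put $\tau_0(x)=x$ and $\tau_j(x)=1-2^{-j}(1+x)$ for $j\ge1$. These maps send $C$ into itself, and $\sum_{j\ge0}(1-\tau_j)=2$. Let $f_0,f_1,\dots$ enumerate the Fourier basis of $L^2[0,\Omega]$. The operators
$$z_o\qquad\text{and}\qquad\sum_j\tau_j(z_o)\otimes f_jf_j^*$$
are unitarily equivalent, since both have purely Lebesgue spectrum on $[-1,1]$ of infinite multiplicity. In the second representation, let $H(1)$ be multiplication by the variable $\lambda\in[0,\Omega]$.

For a Hamiltonian which is multiplication by $\lambda$ and a bounded $f\in L^2$, Plancherel's theorem gives the identity of quadratic forms
$$\int_{\mathbb R}(ff^*)(t)\,dt=2\pi|f(\lambda)|^2. \tag{16}$$
Since $|f_j|^2=1/\Omega$, it follows that $0\le\int_0^T(1-z_o(t))dt\le4\pi/\Omega$. Thus (15) holds for $c=1$. Reflection gives the case $c=-1$. The results of this section are summarized as follows.

**Theorem 3.** *Let $m=1$ and $L=\Omega T/2\pi\ge1$, and define $\Lambda$ by (1). Every observer of energy width $\Omega$ with $\|z_o\|\le M$ satisfies*
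$$\epsilon(T)\ge\max\left\{0,\ 1-M\Big(1-\frac2{\Lambda(L)}\Big)\right\}.$$
*This bound is attained if $M\le1$ or if $L$ is an integer. In particular, the least worst case error for $M=1$ is $2/\Lambda(L)$.*

*Furthermore, a single observer of energy width $\Omega$ with $\|z_o\|=1$ satisfies $\epsilon(T)\le4\pi/(\Omega T)$ for all $T>0$. Every observer of energy width $\Omega$ with $\|z_o\|\le1$ satisfies $\liminf_{T\to\infty}T\epsilon(T)\ge4\pi/\Omega$.*

**Remark 3.** For noninteger $L$ and $M>1$, we have not determined the minimum except where Theorem 2 shows it to be zero. Also, Theorem 3 uses the energy width, whereas the lower bounds in Theorems 1 and 2 use only the bandwidth.

## VI. Constructing a Bounded Observer with Linear Coupling

The coupling in (5) is linear in $z_p$, whereas that in (12) generally is not. We now let $m=1$ and require
$$\mathcal H=\mathcal H_o+z_pV, \tag{17}$$
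where $\mathcal H_o$, $V$ and $z_o$ are bounded self-adjoint operators on $\mathfrak H_o$.

Under $\mathcal H_o+cV$, the operator $\mathcal A_T(z_o)$ is an entire function of $c$. If $z_p$ has infinite spectrum and $\epsilon(T)=0$, the identity theorem gives $\mathcal A_T(z_o)=cI$ for all real $c$. This is impossible for $|c|>\|z_o\|$. However, asymptotic convergence can still be achieved.

Let $\mathfrak H_o=\bigoplus_{k\ge0}(\mathbb C^2)^{\otimes k}$ be the full Fock space, with creation operators $\ell_i\psi=e_i\otimes\psi$ for $i=0,1$; see [17]. Put
$$\mathcal H_o=\ell_0+\ell_0^*,\qquad V=\ell_1+\ell_1^* .$$
Let $Z_k$ apply the Pauli matrix $\sigma_x$ to each of the first $k$ tensor factors, and let it vanish on shorter tensors. The expansion
$$\frac{1-\sqrt{1-u^2}}u=\sum_{k\ge1}b_ku^k,\qquad |u|\le1,$$
has $b_k\ge0$ and $\sum_kb_k=1$. We define $z_o=\sum_kb_kZ_k$, so that $\|z_o\|\le1$.

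Fix $c\in[-1,1]$. Then $\mathcal H_o+cV=\sqrt{1+c^2}\,(\ell+\ell^*)$, where
$$\ell\psi=\xi\otimes\psi,\qquad \xi=\frac{e_0+ce_1}{\sqrt{1+c^2}} .$$
With $u=\langle\sigma_x\rangle_\xi=2c/(1+c^2)$, we have $\sum_kb_ku^k=c$ and $\ell^{*k}Z_k\ell^k=u^kI$. Thus the compression of $Z_k-u^k$ to the range of $\ell^k$ is zero. Writing $Q_k=I-\ell^k\ell^{*k}$, we obtain for every unit vector $\psi$
$$|\langle Z_k-u^k\rangle_\psi|\le4\|Q_k\psi\|. \tag{18}$$

The ranges of the powers of the isometry $\ell$ have zero intersection. By the Wold decomposition, $\ell$ is a direct sum of unilateral shifts. On each summand, $\ell+\ell^*$ is multiplication by $\lambda=2\cos\vartheta$ on $L^2[-2,2]$. In this representation, $Q_k=\sum_{j<k}f_jf_j^*$, where
$$|f_j(\lambda)|^2=\frac{\sin^2(j+1)\vartheta}{\pi\sin\vartheta}\le\frac{j+1}\pi .$$
It follows from (16) that $\mathcal A_T(Q_k)\le k(k+1)/T$. Averaging (18) along a trajectory and using the Cauchy–Schwarz inequality, we find
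$$\|\mathcal A_T(z_o)-c\|\le\sum_kb_k\min\Big\{2,\ 4\sqrt{k(k+1)/T}\Big\}.$$
The right side does not depend on $c$, and it tends to zero by dominated convergence. This completes the proof of our last theorem.

**Theorem 4.** *Let $m=1$. There is an observer of the form (17), with $\mathcal H_o$ and $V$ bounded and $\|z_o\|\le1$, such that $\epsilon(T)\to0$. If $z_p$ has infinite spectrum, no observer of this form with $\mathcal H_o$, $V$ and $z_o$ bounded has zero error at a finite time.*

## VII. An Optimal Quantum Observer for a Qubit Plant

Let the plant be a qubit with $z_p=\sigma_z$. Since $z_p$ has two values, every $H(z_p)$ is of the form (17). The observer consists of a qubit and one mode. Its basis vectors are $|s,k\rangle$ with $s=\pm1$ and $k\in\mathbb N$, and its output is $z_o|s,k\rangle=s|s,k\rangle$.

Fix $n\ge1$. For each plant value $c=\pm1$, the sets
$$\big\{\,|{-c},k\rangle,\ |c,nk\rangle,\ \dots,\ |c,nk+n-1\rangle\,\big\},\qquad k\in\mathbb N,$$
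partition the basis. Each contains one vector with the wrong output and $n$ with the correct output. Let $H(c)$ act as $(\Omega/n)E_n$ on the span of each set. At $T=2\pi n/\Omega$,
$$\mathcal A_T(z_o)=\frac{n-1}{n+1}z_p,\qquad \epsilon(T)=\frac2{n+1},$$
which is the minimum in Theorem 3. For $n\ge2$, multiplying the output by $(n+1)/(n-1)$ gives an exact observer with the smallest output range allowed by Theorem 2.

For any output with values $\pm1$, the error has a simple interpretation. Suppose that $z_o$ is measured once, at a time chosen uniformly from $[0,T]$. The projection onto a wrong result is $(I-z_pz_o)/2$, and so the worst case probability of a wrong result is $\epsilon(T)/2$. For $L\ge1$, its minimum over observers of energy width $\Omega$ is therefore $1/\Lambda(L)$.

For $1<L\le2$, the nodes in (1) are $0$ and $\pm L/2$, and
$$\Lambda(L)=\frac2{1-\operatorname{sinc}L}+\frac{\pi L}{\pi L-2\tan(\pi L/2)} .$$
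Some values are as follows.

| $\Omega T/2\pi$ | $1$ | $1.5$ | $2$ | $3$ | $9$ |
|---|---|---|---|---|---|
| Least worst case probability of a wrong result | $1/2$ | $\approx0.425$ | $1/3$ | $1/4$ | $1/10$ |

## VIII. Conclusions

We have found sharp limits on direct coupling observers which leave a constant plant variable undisturbed and must work from every initial state. For a given bandwidth, the oscillator of [1] is exact at the first time at which any observer can improve on a constant guess. A bounded output needs at least twice as long to be exact, and the time required is fixed by the ranges of the plant and observer variables. For a given energy width and an output confined to the range of a scalar plant variable, we have found the least error at every averaging time.

The bounded observers constructed here are idealized, and their physical realization remains to be studied. Other open problems are the cases left in Remark 3 and the corresponding limits for time varying plant variables.
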